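# WHAT GRADIENT DESCENT CAN MEMORIZE ON CURVED DATA: TWO IS THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large step sizes are thought to protect networks from corrupted labels by forcing them to be flat. For fully connected two-layer ReLU networks, the supporting theory needs samples that lie deep inside the data. On a sphere no sample does, and flat networks interpolate every labeling. Yet gradient descent has been observed not to find these networks on the circle. We show that the missing constraint is the balance between the layers, which gradient descent nearly preserves while it descends. On any closed manifold of dimension $m$, balanced networks that are stable at step size $\eta$ have a critical outlier amplitude $A_*=n^{1-2/m}/\eta$. Well below it, gradient descent from a balanced, label-independent start memorizes. Well above it, the full-sample training loss has a floor, with no assumption on width, outputs or teacher. At fixed amplitude $A$, the critical dimension is therefore two. The removable share of the corruption is $\widetilde O(n^{-2/3})$ on curves, $O(\log(A\eta)/(A\eta))$ on surfaces, and a constant from dimension three on. All three are attained on spheres. To break the floor, a stable run needs about $n^4$ non-descending steps on a curve and $n^2$ on a surface. In every dimension, stable memorization needs squared norm about $n^{2(m+3)/(3m-1)}$, and this exponent is optimal.

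## 1 INTRODUCTION

Gradient descent with step size $\eta$ is linearly stable only where the top Hessian eigenvalue is at most $2/\eta$ (Wu et al., 2018). In practice it stays near or below that value (Cohen et al., 2021). Anonymous (2027) showed that this constraint limits how far a two-layer ReLU network can lower its training loss by fitting sparse outliers. Their floor applies to samples of positive half-space depth.

Curved data need not have such samples. On a sphere, one neuron can cut off any one point, and stable networks interpolate arbitrary labels (Liang et al., 2026a). This has made the sphere the standard example of a geometry that invites memorization. The experiments of Anonymous (2027) point the other way. On the circle their stable interpolant has weights of size $10^{13}$, while the loss of gradient descent stays at the level set by the corruption. Which of the stable networks can training produce, and what can those networks memorize?

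One calculation suggests an answer. A cap that isolates one of $n$ points on an $m$-dimensional sphere has radius $n^{-1/m}$ and height $n^{-2/m}$. A neuron with input weight $w$ and output weight $v$ fits an outlier of amplitude $A$ there only if $|v|\|w\|\approx An^{2/m}$. Stability requires $v^2\le n/\eta$, and gradient flow conserves $\|w\|^2-v^2$. If $\|w\|\approx|v|$, the requirements are compatible only when
$$A\lesssim A_*:=n^{1-2/m}/\eta .$$
We prove that combining neurons of all sizes does not move this threshold, on any closed manifold.

> **Informal version of Theorems 3 and 5.** Put $a=A/A_*$. For large $a$, a stable network with nearly balanced layers removes at most the following share of the corruption from its training loss: $a^{-2/3}$ if $m=1$ (up to logarithms), $a^{-1}\log a$ if $m=2$, and $a^{-1}$ if $m\ge3$. For small $a$, gradient descent from a balanced start can converge to a stable minimum that memorizes a fixed fraction of the labels, and nearly all of them on a sphere.

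The circle and the 3-sphere both have depth zero, so earlier theory treats them alike. Here they fall on opposite sides of a phase transition.

**Related work.** Mulayoff et al. (2021), Nacson et al. (2023), Qiao et al. (2024) and Liang et al. (2025; 2026a) control stable networks through a weighted path norm whose weight degenerates at extreme points. Wen et al. (2023) also build flat memorizers on extreme points. Guarantees for spherical data are known for bias-free networks under the stronger stability condition of SGD (Wu & Su, 2023) and for convolutional networks (Liang et al., 2026b). For the conservation of balance see Du et al. (2018), and for its failure at large steps see Wang et al. (2022). Matveev et al. (2025) observe a tradeoff between norm and sharpness and analyze it for diagonal linear networks. Awasthi et al. (2024) and Li et al. (2026) bound the complexity of networks that are assumed to fire sparsely.

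**Roadmap.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The appendices contain all proofs.

## 2 SETUP

We study networks of arbitrary width,
$$f_\theta(x)=\beta+\sum_k v_k\,(w_k^\top\tilde x)_+,\qquad \tilde x=(x,1),$$
with all parameters trained. The last coordinate of $w_k$ is the bias of neuron $k$.

### 2.1 DATA AND SPARSE OUTLIERS

Let $\mathcal M$ be a smooth, compact, connected submanifold of the unit ball of $\mathbb R^d$, of dimension $m\ge1$ and without boundary. The inputs $X_1,\dots,X_n$, $n\ge3$, are i.i.d. from a law $P$ whose density on $\mathcal M$ is bounded above and away from zero. The responses are $Y_i=f_0(X_i)+\xi_i$, where the teacher $f_0$ is any fixed function. The $\xi_i$ are i.i.d. and independent of the inputs. Each equals $\pm A$ with probability $\varepsilon/2$ apiece, and $0$ otherwise.

Write $\langle g,g'\rangle_n=n^{-1}\sum_i g_ig_i'$ and identify functions with their sample vectors. The training loss is $L(\theta)=\|f_\theta-Y\|_n^2$ and the clean error is $E(\theta)=\|f_\theta-f_0\|_n^2$. The teacher's loss $\|\xi\|_n^2$ is the *corruption energy*; its mean is $A^2\varepsilon$.

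Constants $C,c>0$ depend only on $(\mathcal M,P)$ unless stated otherwise. We put $\mathcal L=\log n$, and $\widetilde O$ hides powers of $\mathcal L$.

### 2.2 STABILITY, IMBALANCE AND NORM

Derivatives are taken with the activation pattern frozen, and a sample on a kink counts as inactive. Away from kinks these are the ordinary derivatives.

**Definition 1.** A parameter $\theta$ is *$\eta$-stable* if $\lambda_{\max}(\nabla^2L(\theta))\le2/\eta$. Its *imbalance* and *squared norm* are
$$Q(\theta)=\sum_k\big(\|w_k\|^2-v_k^2\big)_+,\qquad S(\theta)=2\beta^2+\sum_k\big(\|w_k\|^2+v_k^2\big).$$
It is *balanced* if $\|w_k\|=|v_k|$ for all $k$.

## 3 MAIN RESULTS

### 3.1 WHAT THE BOUNDS COMPARE

Following Anonymous (2027), we measure overfitting by the *deficit*
$$\operatorname{def}(\theta)=\|\xi\|_n^2+\tfrac12E(\theta)-L(\theta).$$
A bound $\operatorname{def}(\theta)\le\Delta$ has two consequences. The loss cannot fall more than $\Delta$ below the corruption energy. Also, if the loss is at most the energy plus $\varepsilon_{\rm opt}$, then $E(\theta)\le2\Delta+2\varepsilon_{\rm opt}$.

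Let $\Delta^{\rm imb}(Q)$ be the supremum of $\operatorname{def}(\theta)_+$ over all $\eta$-stable networks with $Q(\theta)\le Q$. Define $\Delta^{\rm norm}(S)$ in the same way under $S(\theta)\le S$.

### 3.2 WHICH NETWORKS GRADIENT DESCENT VISITS

Consider $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$. A step is *descending* if
$$L(\theta_{t+1})\le L(\theta_t)-\tfrac{\eta}{100}\|\nabla L(\theta_t)\|^2 .$$
A run is *stable at level $B$* if $\|Y\|_n\le B$ and all its iterates are $\eta$-stable with loss at most $B^2$.

**Lemma 2 (Imbalance and norm along a run).** *Suppose a run is stable at level $B$ and $\tau$ of its first $t$ steps are not descending. Then*
$$Q(\theta_t)\le Q(\theta_0)+108\,\eta B^2(1+\tau),\qquad S(\theta_t)\le S(\theta_0)+10\,\eta B^2t .$$

The first bound does not involve the length of the run. In addition, every stationary point of $L+\lambda\|\theta\|^2$ is exactly balanced, however small $\lambda>0$ is (Appendix B.1).

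### 3.3 MAIN RESULT

Recall $a=A/A_*=A\eta\,n^{2/m-1}$, and define
$$\Phi_1(a)=a^{-2/3},\qquad \Phi_2(a)=\frac{\log a}{a},\qquad \Phi_m(a)=\frac1a\ \ (m\ge3),$$
$$G_m(S)=S^{\frac{3m-1}{4m}}\,\eta^{-\frac{m+1}{4m}} .$$

**Theorem 3 (Training-loss floor above the critical amplitude).** *Fix $Q\ge0$.*

*(a) If $m=1$, then with probability at least $1-1/n$,*
$$\Delta^{\rm imb}(Q)\le C\mathcal L^3\Big[A^2\Phi_1(a)+\frac{A^2}{n}+\Big(\frac{A^2}{n}\Big)^{4/5}\Big(\frac Q\eta\Big)^{1/5}\Big].$$

*(b) If $m\ge2$ and $a\ge3$, then*
$$\mathbb E\,\Delta^{\rm imb}(Q)\le CA^2\varepsilon\,\Phi_m(a)+CA^2\sqrt{\frac{\mathcal L}{n}}+C\mathcal L^2A\,a^{\frac3{2m}}\,G_m(Q)\,n^{-\frac{m+3}{2m}} .$$

The theorem covers the whole sample. It places no bound on the norm or the outputs, and it does not require stationarity. Substituting Lemma 2 gives the statement for training.

**Corollary 4 (Runs of any length).** *Fix $A,\varepsilon,\eta,B,Q_0$, and let $\tau=\tau(n)$. Consider all runs, of any width and length, that are stable at level $B$, start with $Q(\theta_0)\le Q_0$, and have at most $\tau$ non-descending steps.*

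*(a) On a curve, with probability at least $1-1/n$, all their iterates have deficit*
$$\widetilde O\big(n^{-2/3}+(\tau/n^4)^{1/5}\big).$$

*(b) On a surface with $A\eta\ge3$, the largest deficit among their iterates has mean at most*
$$CA^2\varepsilon\,\frac{\log(A\eta)}{A\eta}+\widetilde O\big(n^{-1/2}+(\tau/n^2)^{5/8}\big).$$

**What this says about the circle.** For large $n$, a stable run that keeps descending never reaches a stable interpolant, however long it lasts. Any stable run that does reach one must fail the descent test about $n^4$ times.

**What this says about surfaces.** Here $A_*=1/\eta$ for every $n$. The step size alone sets the amplitude above which outliers are left mostly unfitted.

### 3.4 THE THRESHOLD AND THE RATES ARE ATTAINED

**Theorem 5 (Memorization below the critical amplitude).** *There is $\pi_{\mathcal M}>0$, equal to $1$ for spheres, with the following property. For each $\delta\in(0,\pi_{\mathcal M})$ there is $c_\delta>0$ such that the statement below holds for large $n$, with probability at least $1-\delta$ over the inputs.*

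*For every $\eta\le1/4$ there are a set $I$ of at least $(\pi_{\mathcal M}-\delta)n$ samples and a balanced initialization of width at most $2n$, both chosen without the labels. For all labels with $\max_i|Y_i|\le c_\delta A_*$, gradient descent from this initialization has only $\eta$-stable iterates and only descending steps. It converges to an $\eta$-stable local minimum with*
$$f(X_i)=Y_i\quad(i\in I),\qquad L\le\frac1n\sum_{i\notin I}Y_i^2 .$$

Take the zero teacher and a fixed amplitude. The theorem then rules out a vanishing deficit on every manifold with $m\ge3$, and on every surface when $A\eta$ is small. The functions $\Phi_m$ are also correct.

**Proposition 6 (Optimality of the floor).** *Let $P$ be uniform on $\mathbb S^m$, $f_0=0$ and $\eta\le1/2$. For large $n$ there are balanced $\eta$-stable networks for which $\mathbb E[\|\xi\|_n^2-L]$ is at least*

*(a) $c_{A,\varepsilon}\,n^{-2/3}$, if $m=1$ and $A,\varepsilon,\eta$ are fixed;*

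*(b) $cA^2\varepsilon\,\Phi_m(a)$, if $m\ge2$, $a\ge C$ is fixed and $\varepsilon\le1/a$.*

### 3.5 SMALL INITIALIZATION IN EVERY DIMENSION

The initialization in Theorem 5 has large norm. Every stable memorizer does. Put
$$\vartheta_m=\frac{2(m+3)}{3m-1},\qquad\text{so that }\ \vartheta_1=4,\ \ \vartheta_2=2,\ \ \vartheta_3=\tfrac32 .$$

**Theorem 7 (The norm of a stable memorizer).** *(a) For each $S$, with probability at least $1-1/n$,*
$$\Delta^{\rm norm}(S)\le C\mathcal L^2\Big[G_m(S)^{\frac{2m}{2m+3}}\Big(\frac{A^2}{n}\Big)^{\frac{m+3}{2m+3}}+\frac{A^2}{n}\Big].$$
*At fixed $A$ and $\eta$, this is $\widetilde O\big((S/n^{\vartheta_m})^{(3m-1)/(4m+6)}+1/n\big)$.*

*(b) Let $P$ be uniform on $\mathbb S^m$ and $f_0=0$, and fix $A,\varepsilon$ and $\eta\le1/2$. With probability tending to one, some $\eta$-stable network has $L=o(1)$ and $S(\theta)=\widetilde O(n^{\vartheta_m})$.*

By Lemma 2, a stable run from an initialization of bounded norm needs $n^{\vartheta_m}$ steps to memorize, up to logarithms. A norm bound without stability would give only the exponent $(m+3)/(2m)$. Since $Q(\theta)\le S(\theta)$, part (b) also shows that the imbalances $n^4$ and $n^2$ tolerated by Theorem 3 are optimal up to logarithms.

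## 4 DISCUSSION

**Why depth is not needed.** The weighted path norm comes from testing the Hessian against the constant vector on the sample. We test it against the indicator of every small ball. The resulting inequality (1) below is a packing condition of the kind introduced by Carleson (1962). It allows the neurons of size $s$ around a point a total squared output weight of order $s^{-m}/\eta$. Such neurons have height $s^2$, so under balance they contribute $s^{2-m}/\eta$. The sum over small scales converges for $m=1$, grows logarithmically for $m=2$, and is dominated by the finest scale for $m\ge3$.

**Scope.** Stability of the iterates remains a hypothesis of the floors, as in earlier work on minima stability. Theorems 3 and 7 cover a network slightly above the edge by applying them with a slightly smaller $\eta$. Recovery of the teacher still requires the loss to come down to the corruption energy. The initialization of Theorem 5 uses the inputs. Theorem 7(b) constructs a network; we do not prove that gradient descent from a small initialization reaches one in $n^{\vartheta_m}$ steps. All results concern two layers, and the constants may depend on the ambient dimension.

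**Relation to Anonymous (2027).** We take from that paper the corruption model, the deficit, and the observation on the circle that prompted this work. Its floor needs no balance, but it needs deep samples and bounded outputs. Ours holds on geometries where no floor can follow from stability alone.

## A GUIDE TO THE PROOFS

A network splits into nearly balanced neurons and the rest. Lemma B.3 controls the first group whatever its norm. The second group has squared norm at most $2Q(\theta)$, and Lemma B.5 controls it.

| Claim | Ingredients | Proof |
|---|---|---|
| Lemma 2 | Lemma B.1(ii) | §B.1 |
| Theorem 7(a) | Lemmas B.5, C.1 | §C.1 |
| Theorem 3 | Lemmas B.3, B.5, C.1 | §C.2 |
| Theorem 5 | Lemma B.1(iii) | Appendix D |
| Proposition 6, Theorem 7(b) | Lemma B.1(iii) | Appendix E |

**Notation.** The residual is $e=f_\theta-Y$. Neuron $k$ is active on $I_k=\{i:w_k^\top\tilde X_i>0\}$, and $P_n$ is the empirical law of the inputs.

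Balls $\mathsf B(x,s)$, distances and gradients on $\mathcal M$ are Riemannian. We have $P(\mathsf B(x,s))\asymp s^m$ for $s\le3$.

A *unit neuron* is a function $\ell(x)=w^\top\tilde x$ on $\mathcal M$ with $\|w\|=1$. By compactness, the Riemannian Hessians of all unit neurons have norm at most a constant $H\ge1$. We write $\ell_k$ for the unit neuron in the direction of $w_k$, and ignore neurons with $w_k=0$.

## B WHAT STABILITY IMPLIES ON A MANIFOLD

### B.1 THE HESSIAN

**Lemma B.1.** *If $\theta$ is $\eta$-stable, then*

*(i) for every set $I$ of samples,*
$$\sum_kv_k^2\,|I\cap I_k|^2\le n|I|/\eta;\tag{1}$$

*(ii) $\|\nabla L\|^2+(\partial_\beta L)^2\le8L/\eta$.*

*(iii) For every $\theta$, let $\Gamma_{ij}=\sum_{k:\,i,j\in I_k}\big[v_k^2\tilde X_i^\top\tilde X_j+(w_k^\top\tilde X_i)(w_k^\top\tilde X_j)\big]\ge0$. Then*
$$\tfrac12\lambda_{\max}(\nabla^2L)\le1+\frac{\lambda_{\max}(\Gamma)}n+\frac{\sqrt2}{n}\max_k\sum_{i\in I_k}|e_i|.\tag{2}$$

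*Proof.* Let $J$ be the Jacobian of the sample outputs. Then $\nabla^2L=\frac2nJ^\top J+R$, where $R$ only couples $v_k$ with $w_k$, through the vector $\frac2n\sum_{i\in I_k}e_i\tilde X_i$. The norm of $R$ is the largest norm of these vectors, and $JJ^\top=\mathbf 1\mathbf 1^\top+\Gamma$. This gives (iii).

The matrix $R$ vanishes on the principal blocks indexed by $(v,\beta)$ and by $(w,\beta)$. Under stability, the two corresponding column blocks of $J$ therefore have squared operator norm at most $n/\eta$. Applying this to $\nabla L=\frac2nJ^\top e$ on each block and adding gives (ii). The column for the bias of neuron $k$ is $v_k\mathbf 1_{I_k}$. Applying the transpose of these columns to $\mathbf 1_I$ gives (i). □

*Proof of Lemma 2.* Step 1 (imbalance). Homogeneity gives $w_k^\top\nabla_{w_k}L=v_k\partial_{v_k}L$. This also proves that stationary points with weight decay are balanced. A gradient step changes $\|w_k\|^2-v_k^2$ by $\eta^2(\|\nabla_{w_k}L\|^2-(\partial_{v_k}L)^2)$, so it raises $Q$ by at most $\eta^2\|\nabla L\|^2$.

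By (ii), a non-descending step adds at most $8\eta B^2$. A descending step adds at most $100\eta$ times its decrease of the loss. These decreases sum to at most $(1+\tau)B^2$, because each of the other steps raises the loss by at most $B^2$.

Step 2 (norm). By homogeneity, one step changes $S$ by
$$-8\eta\langle e,f_\theta\rangle_n+\eta^2\big(\|\nabla L\|^2+(\partial_\beta L)^2\big)\le2\eta\|Y\|_n^2+8\eta L\le10\eta B^2 .\qquad\square$$

### B.2 BALANCED NEURONS

Define the *size* of a unit neuron at $x$ as $s(\ell,x)=\sqrt{\ell(x)}+|\nabla\ell(x)|$ if $\ell(x)>0$, and as $0$ otherwise. It is less than $3$.

**Lemma B.2 (Active sets contain balls).** *If $0<s\le s(\ell,x)$, then $\{\ell>0\}\cap\mathsf B(x,s)$ contains a ball of radius $s/(16H)$.*

*Proof.* Put $g=|\nabla\ell(x)|$ and $t=s/(4H)$. If $g<s/2$, then $\ell(x)>s^2/4$. On $\mathsf B(x,t)$ we then have $\ell\ge s^2/4-gt-Ht^2/2>0$.

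If $g\ge s/2$, follow the geodesic in the direction of the gradient for length $t$. At its endpoint $x'$ we have $\ell(x')\ge gt-Ht^2/2\ge3gt/4$. On $\mathsf B(x,2t)$ the gradient has norm at most $2g$. Hence $\ell>0$ on $\mathsf B(x',t/4)$. □

**Regular scales.** Consider the scales $s=2^jn^{-1/m}$, $j\ge0$. Call $s\le3$ *regular at $X_i$* if two conditions hold:

- $\mathsf B(X_i,s)$ contains at most $Cns^m$ samples;
- every ball of radius $s/(16H)$ centered in $\mathsf B(X_i,s)$ contains at least $cns^m$ samples.

Cover $\mathsf B(X_i,s)$ by $O(1)$ balls of radius $s/(32H)$. Each ball in the second condition contains one of them. For suitable $C$ and $c$, Chernoff's bound shows that, given $X_i$, the scale is irregular with probability at most $C'\exp(-c'2^{jm})$.

Let $\rho_i$ be the smallest scale such that all scales in $[\rho_i,3]$ are regular at $X_i$. Summing the tails gives
$$\mathbb E\,(n^{1/m}\rho_i)^4\le C,\qquad \mathbb P\Big(\max_i\rho_i>C(\mathcal L/n)^{1/m}\Big)\le\frac1{10n}.\tag{3}$$

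**Lemma B.3 (Oscillation of the balanced part).** *Let $\theta$ be $\eta$-stable, and let $f^{\rm b}$ be the sum of its neurons with $\|w_k\|\le2|v_k|$. If $X_i$ and $X_j$ are within distance $r$, then*
$$|f^{\rm b}(X_i)-f^{\rm b}(X_j)|\le\frac C\eta\big[n\rho_i^2+n\rho_j^2+\omega_m(r)\big],$$
*where $\omega_1(r)=r\mathcal L$, $\omega_2(r)=1+\log_+(r\sqrt n)$, and $\omega_m(r)=n^{1-2/m}$ for $m\ge3$.*

*Proof.* Step 1 (weight at each size). For $s>0$, let $V_i(s)$ be the sum of $v_k^2$ over the neurons with $s(\ell_k,X_i)\ge s$. Inequality (1) with $I=\{i\}$ gives $V_i(s)\le n/\eta$.

If $s$ is regular, take $I$ to be the samples in $\mathsf B(X_i,s)$. By Lemma B.2, every neuron counted in $V_i(s)$ has $|I\cap I_k|\ge cns^m$. So (1) gives $V_i(s)\le Cs^{-m}/\eta$. By monotonicity this bound extends to all real $s\ge\rho_i$.

Step 2 (one neuron). Suppose $\ell_+(X_i)>\ell_+(X_j)$ and write $s=s(\ell,X_i)$. The difference is at most $\ell(X_i)\le s^2$. It is also at most $\ell(X_i)-\ell(X_j)\le sr+Hr^2/2$. Hence it is at most $C\psi(s)$, where $\psi(s)=s\min(s,r)$. The opposite case is symmetric.

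Step 3 (summation). Each neuron of $f^{\rm b}$ has amplitude $|v_k|\|w_k\|\le2v_k^2$. By Step 1,
$$\sum_kv_k^2\,\psi(s(\ell_k,X_i))=\int_0^3\psi'(s)V_i(s)\,ds\le\frac{n\rho_i^2}\eta+\frac C\eta\int_{n^{-1/m}}^3\min(s,r)\,s^{-m}\,ds .$$
The last integral is at most $C\omega_m(r)$. Add the same bound at $X_j$. □

### B.3 NEURONS OF BOUNDED TOTAL NORM

Fix $h\in[n^{-1/m},1]$. Partition $\mathcal M$ into at most $Ch^{-m}$ cells of diameter at most $h$. When $m=1$, use arcs of length at most $h$. Let $\Pi$ be the orthogonal projection onto the sample vectors that are affine in $x$ on each cell. It is block diagonal, with rank at most $d+1$ per cell. Put $\zeta=\xi-\Pi\xi$ and
$$\mathcal R_h(g)=|\langle\zeta,g\rangle_n|+A\sqrt{\mathcal L/n}\,\|g-\Pi g\|_n .$$
This is a seminorm, and it vanishes on vectors that are constant on each cell.

**External input B.4 (Relative deviations; Boucheron et al., 2005, Theorem 5.1).** For a class of sets of VC dimension $V$, with probability at least $1-1/(10n)$, every set in the class satisfies $P_n\le2P+CV\mathcal L/n$ and $P\le2P_n+CV\mathcal L/n$.

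**Lemma B.5.** *With probability at least $1-1/(5n)$, the following holds for every $\eta$-stable network. If $g$ is the sum of a set of its neurons with $\sum(v_k^2+\|w_k\|^2)\le S$, then*
$$\mathcal R_h(g)\le CA\mathcal L^2\,h^{3/2}n^{-1/2}\,G_m(S).$$

*Proof.* Step 1 (the design event). Consider the sets $\{0<\ell\le b,\ |\nabla\ell|^2>t\}$, for all unit neurons $\ell$ and all $b,t\in\mathbb R$. Each is an intersection of three half-spaces in a fixed finite-dimensional feature, namely $x$ together with the tangent projector at $x$. So they form a VC class, and we work on the event of Input B.4.

Fix $\ell$ with $p=P_n(\ell>0)\ge1/n$; the other neurons vanish on the sample. Then $P(\ell>0)\le C\mathcal Lp$. By Lemma B.2, $s(\ell,x)\le\bar s:=C(\mathcal Lp)^{1/m}$ at every $x$.

Step 2 (approximating one neuron). We claim that
$$\|\ell_+-\Pi\ell_+\|_n^2\le C\mathcal L^2h^3\bar s\,p\le C\mathcal L^3h^3p^{1+1/m}.\tag{4}$$
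If $\bar s\le h$, this follows from $\|\ell_+\|_n^2\le\bar s^4p$.

Let $\bar s>h$. Approximate $\ell_+$ by $\ell$ on the cells where all samples are active, and by $0$ on the other cells. An active sample in one of those other cells satisfies
$$\ell(X_i)\le h|\nabla\ell(X_i)|+Hh^2/2\le b:=2Hh\bar s .$$
With $F=|\nabla\ell|^2\mathbf 1\{0<\ell\le b\}$, the left side of (4) is thus at most $Ch^2P_nF+Ch^4p$. Since $\mathcal M$ has no boundary, integration by parts gives
$$\int_{\mathcal M}F=\int_{\mathcal M}\nabla\ell\cdot\nabla\min(\ell_+,b)=-\int_{\mathcal M}\min(\ell_+,b)\operatorname{div}\nabla\ell\le Cb\,P(\ell>0).$$
Integrating Input B.4 over the level sets of $F\le\bar s^2$ gives $P_nF\le C\mathcal L(h\bar sp+\bar s^2/n)$. Finally $\bar s/n\le C\mathcal Lhp$, because $p\ge1/n$ and $h\ge n^{-1/m}$. This proves (4).

Step 3 (noise). Condition on the inputs. Hoeffding's inequality and a union bound over an $n^{-4}$-net of unit vectors $w$ show that, with probability at least $1-1/(10n)$, all unit neurons satisfy
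$$|\langle\zeta,\ell_+\rangle_n|=|\langle\xi,\ell_+-\Pi\ell_+\rangle_n|\le CA\sqrt{\mathcal L/n}\,\|\ell_+-\Pi\ell_+\|_n+CAn^{-4}.$$
Put $\gamma=(m+1)/(2m)\le1$. Since $h^{3/2}n^{-1/2}p^\gamma\ge n^{-3}$, we obtain $\mathcal R_h(\ell_+)\le CA\mathcal L^2h^{3/2}n^{-1/2}p^\gamma$.

Step 4 (summation). With $p_k=|I_k|/n$, inequality (1) on the whole sample reads $\sum v_k^2p_k^2\le1/\eta$. The Cauchy–Schwarz and Hölder inequalities give
$$\sum|v_k|\|w_k\|p_k^\gamma\le S^{1/2}\big(S^{1-\gamma}\eta^{-\gamma}\big)^{1/2}=G_m(S).\qquad\square$$

## C PROOFS OF THE FLOORS

Expanding the square gives $\operatorname{def}(\theta)=2\langle\xi,f_\theta-f_0\rangle_n-\frac12E(\theta)$. In particular, $\operatorname{def}(\theta)\le2\|\xi\|_n^2\le2A^2$ always.

**Lemma C.1.** *With probability at least $1-1/(5n)$, we have $\|\Pi\xi\|_n^2\le CA^2\mathcal L/(nh^m)$ and, for all $\theta$,*
$$\operatorname{def}(\theta)\le4\|\Pi\xi\|_n^2+CA^2\mathcal L/n+C\,\mathcal R_h(f_\theta).$$

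*Proof.* Condition on the inputs. The first claim is Hoeffding's inequality on an orthonormal basis of the range of $\Pi$. The same inequality, applied to the fixed vector $f_0-\Pi f_0$, gives
$$|\langle\zeta,f_0\rangle_n|\le CA\sqrt{\mathcal L/n}\,\|f_0-\Pi f_0\|_n\le CA\sqrt{\mathcal L/n}\,\big(\sqrt{E(\theta)}+\|f_\theta-\Pi f_\theta\|_n\big).$$
Now write
$$\langle\xi,f_\theta-f_0\rangle_n=\langle\Pi\xi,f_\theta-f_0\rangle_n+\langle\zeta,f_\theta\rangle_n-\langle\zeta,f_0\rangle_n ,$$
and use $2x\sqrt E\le4x^2+E/4$ twice. □

### C.1 PROOF OF THEOREM 7(a)

Lemmas B.5 and C.1 give
$$\Delta^{\rm norm}(S)\le C\mathcal L^2\Big[\frac{A^2}{nh^m}+\frac{A\,G_m(S)\,h^{3/2}}{\sqrt n}\Big].$$
Choose $h=\min\{1,(A/(G_m(S)\sqrt n))^{2/(2m+3)}\}$. If this value is below $n^{-1/m}$, the claim follows instead from $\operatorname{def}\le2A^2$. □

### C.2 PROOF OF THEOREM 3

Write $f_\theta=\beta+f^{\rm b}+f^{\rm u}$. A neuron of $f^{\rm u}$ has $\|w_k\|>2|v_k|$, so $\|w_k\|^2+v_k^2\le2(\|w_k\|^2-v_k^2)$. Lemma B.5 therefore gives
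$$\mathcal R_h(f^{\rm u})\le CA\mathcal L^2h^{3/2}n^{-1/2}G_m(Q).\tag{5}$$

*Part (a).* Step 1 (variation). By (3) and Lemma B.3, the values of $f^{\rm b}$ at two samples within distance $r$ differ by at most $C\mathcal L^2(r+1/n)/\eta$. Its total variation along consecutive samples is therefore at most $C\mathcal L^2/\eta$. Also $\|f^{\rm b}-\Pi f^{\rm b}\|_n\le C\mathcal L^2h/\eta$.

Step 2 (summation by parts). With probability at least $1-1/(5n)$, two events hold. Every arc contains at most $C\mathcal Lnh$ samples, by Chernoff's bound. Every initial segment $I$ of the samples in an arc satisfies, by Hoeffding's inequality,
$$\Big|\sum_{i\in I}\zeta_i\Big|=\big|\xi^\top(\mathbf 1_I-\Pi\mathbf 1_I)\big|\le CA\mathcal L\sqrt{nh}.$$
The vector $\zeta$ sums to zero on each arc. Summing by parts and using Step 1 gives $\mathcal R_h(f^{\rm b})\le CA\mathcal L^3\sqrt{h/n}/\eta$.

Step 3 (assembly). Lemma C.1 and (5) now give, with probability at least $1-1/n$,
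$$\Delta^{\rm imb}(Q)\le C\mathcal L^3\Big[\frac{A^2}{nh}+\frac A\eta\sqrt{\frac hn}+A\sqrt{\frac{Qh^3}{\eta n}}\Big].$$
Choose $h=\min\{1,(A^2\eta^2/n)^{1/3},(A^2\eta/(nQ))^{1/5}\}$. If this value is below $1/n$, use $\operatorname{def}\le2A^2$.

*Part (b).* Take $h=(\min(a,n)/n)^{1/m}$. Then
$$\mathbb E\|\Pi\xi\|_n^2=A^2\varepsilon\,\mathbb E[\operatorname{rank}\Pi]/n\le CA^2\varepsilon/a+CA^2/n .$$

Step 1 (a pointwise bound). In each cell, choose as reference the sample with the smallest $\rho_j$. By Lemma B.3, $f^{\rm b}(X_i)$ differs from its value at the reference of its cell by at most
$$D_i=C\big(n\rho_i^2+\omega_m(h)\big)/\eta .$$
The vector $D$ depends only on the inputs, and (3) gives $\mathbb E\|D\|_n\le CA\Phi_m(a)$. For all stable networks at once,
$$\mathcal R_h(f^{\rm b})\le\frac1n\sum_iD_i|\zeta_i|+A\sqrt{\mathcal L/n}\,\|D\|_n .$$

Step 2 (sparsity). Let $n_i$ be the number of samples in the cell of $X_i$. Given the inputs,
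$$\mathbb E|\zeta_i|\le A\varepsilon\Big(1+\sum_j|\Pi_{ij}|\Big)\le A\varepsilon\big(1+\sqrt{n_i\Pi_{ii}}\big).$$
Moreover $\sum_in_i\Pi_{ii}\le(d+1)n$. By Cauchy–Schwarz, $n^{-1}\sum_iD_i|\zeta_i|$ has mean at most $CA\varepsilon\,\mathbb E\|D\|_n\le CA^2\varepsilon\Phi_m(a)$.

Step 3 (assembly). Insert these bounds and (5) into Lemma C.1, and use $\Phi_m(a)\le1$. The exceptional events contribute at most $2A^2/n$ to the mean. □

## D GRADIENT DESCENT BELOW THE CRITICAL AMPLITUDE

This appendix proves Theorem 5. The initialization combines the caps of Liang et al. (2026a) with the cancelling pairs used in lazy training (Chizat et al., 2019).

Step 1 (an exposed patch). We find a nonempty open set $U\subset\mathcal M$, a constant $\kappa>0$ and unit vectors $\nu(x)$ such that
$$\nu(x)^\top(x-x')\ge\kappa\|x-x'\|^2\qquad(x\in U,\ x'\in\mathcal M).$$
On a sphere take $U=\mathcal M$ and the outward normal.

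In general, let $x_*$ be a point of $\mathcal M$ farthest from the origin, and put $\nu_*=x_*/\|x_*\|$. Then $\nu_*^\top(x_*-x')\ge\|x_*-x'\|^2/2$. For $x$ near $x_*$, let $\nu(x)$ be the normalized projection of $\nu_*$ onto the normal space at $x$. The function $x'\mapsto\nu(x)^\top x'$ is critical at $x$ and is $C^2$-close to $x'\mapsto\nu_*^\top x'$. It is therefore uniformly strongly concave on a fixed small ball around $x_*$. Outside that ball it lies a fixed amount below its value at $x$. This proves the claim, and we set $\pi_{\mathcal M}=P(U)$.

Step 2 (initialization). Put $r=r_\delta n^{-1/m}$. A given sample has another one within Euclidean distance $r$ with probability at most $Cr_\delta^m$. Choose $r_\delta$ small. By Markov's inequality and the law of large numbers, with probability at least $1-\delta$ we can select a set $I$ of samples in $U$, none having such a neighbor, with
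$$(\pi_{\mathcal M}-\delta)n\le|I|\le(1-\delta/2)n .$$

Put $\sigma^2=n/(200\eta)$ and $\beta=0$. Give each $i\in I$ two neurons with output weights $\pm\sigma$. Their common input weight has norm $\sigma$ and direction $(\nu(X_i),\ \kappa r^2/2-\nu(X_i)^\top X_i)$. The network is balanced and computes zero.

Let $\gamma=\kappa r^2/4$. For large $n$, the preactivation of these two neurons is at least $\sigma\gamma$ at $X_i$ and at most $-\sigma\gamma$ at every other sample. Call a parameter *close* if each neuron is within $\sigma\gamma/2$ of its initial value. All close parameters have the same strict activation pattern, and satisfy $|v_k|,\|w_k\|\in[\sigma/2,3\sigma/2]$.

Step 3 (one step). For a neuron attached to $i$, write $z=w^\top\tilde X_i$ and $q=2\eta e_i/n$. A step replaces $(v,z)$ by $(v-qz,\ z-qv\|\tilde X_i\|^2)$. Define
$$D^0_{ii}=\frac{2\eta}n\sum_\pm\big(z^2+v^2\|\tilde X_i\|^2\big),\qquad D_{ii}=D^0_{ii}-\frac{2\eta q}{n}\sum_\pm vz\|\tilde X_i\|^2\qquad(i\in I),$$
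where the sums run over the pair. All other entries of $D^0$ and $D$ are zero. For a step between close parameters we have exactly
$$e(t+1)=e(t)-M_te(t),\qquad M_t=D+2\eta\,\mathbf 1\mathbf 1^\top/n.\tag{6}$$
Here $D^0_{ii}\in[1/200,\,0.18]$ and $|D_{ii}-D^0_{ii}|\le|q|D^0_{ii}$. If $|q|\le1/2$ for all $i\in I$, then $D_{ii}\ge1/400$ on $I$ and the eigenvalues of $M_t$ lie in $[0,1]$.

Step 4 (induction). Let $\mathcal V$ be the space of vectors that are constant off $I$. The symmetric matrix $M_t$ has range in $\mathcal V$. For $u\in\mathcal V$ with mean $\bar u$, the bound $|I|\le(1-\delta/2)n$ gives
$$\|u\|_n^2\le\frac6\delta\Big(\frac1n\sum_{i\in I}u_i^2+\bar u^2\Big).$$
Hence $M_t\succeq c\eta\delta$ on $\mathcal V$.

Put $B=\max_i|Y_i|$, and suppose all steps before time $t$ are as in Step 3. Since $\mathbf 1\in\mathcal V$, the mean residual satisfies $|\bar e(t')|\le(1-c\eta\delta)^{t'}B$ for $t'\le t$. For $i\in I$ and $t'<t$, equation (6) gives
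$$|e_i(t'+1)|\le\big(1-\tfrac1{400}\big)|e_i(t')|+2\eta|\bar e(t')| .$$
Therefore $\sum_{t'\le t}|e_i(t')|\le CB/\delta$.

Through time $t+1$, each neuron has thus moved by at most $C\eta\sigma B/(n\delta)$. Now $\eta B/n\le c_\delta n^{-2/m}$, while $\gamma=\kappa r_\delta^2n^{-2/m}/4$. For small $c_\delta$, the parameter $\theta_{t+1}$ is close and $|q|\le1/2$ at time $t$. This closes the induction.

Step 5 (conclusions). The steps are absolutely summable, so the parameters converge. The limiting output is the projection of $Y$ onto $\mathcal V$. It fits the labels in $I$ and satisfies the stated loss bound. All nearby parameters have outputs in $\mathcal V$, so the limit is a local minimum.

By (2), all iterates and the limit satisfy
$$\tfrac12\lambda_{\max}(\nabla^2L)\le1+0.09/\eta+CB/(n\delta)\le1/\eta .$$
Finally, $D^0\preceq2D$ gives $\eta\|\nabla L\|^2\le4\langle e,M_te\rangle_n$. By (6), the loss falls by at least $\langle e,M_te\rangle_n$. Every step is therefore descending. □

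## E SPHERE CONSTRUCTIONS

### E.1 PROOF OF PROPOSITION 6

With the zero teacher, $\|\xi\|_n^2-L=2\langle\xi,f\rangle_n-\|f\|_n^2$. For a balanced network, $0\le\Gamma\le4\sum_kv_k^2\mathbf 1_{I_k}\mathbf 1_{I_k}^\top$ entrywise. Hence
$$\lambda_{\max}(\Gamma)\le4\,\lambda_{\max}\big[\,|v_kv_l|\,|I_k\cap I_l|\,\big]_{k,l}.\tag{7}$$

*Part (a).* Constants here may depend on $A$ and $\varepsilon$. Divide the circle into $N=\lfloor n^{1/3}\rfloor$ equal arcs. Let $\ell_j$ be the unit neuron that is active exactly on arc $j$; its height is of order $N^{-2}$. Put $Z_j=\sum_i\xi_i\ell_j(X_i)_+$, and realize
$$f=bN\sum_j\operatorname{sign}(Z_j)\,(\ell_j)_+$$
with balanced neurons, where $b>0$ is a small constant.

We have $\mathbb EZ_j^2\asymp nN^{-5}$ and $\mathbb EZ_j^4\le C(\mathbb EZ_j^2)^2$, so $\mathbb E|Z_j|\ge c\sqrt n\,N^{-5/2}$. Also $|f|\le Cb/N$. The expected gain is thus at least $(cb-Cb^2)n^{-2/3}$.

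If every arc holds at most $2n/N$ samples, then (2) and (7) give $\frac12\lambda_{\max}\le1+8b+o(1)\le2$. The contrary event has superpolynomially small probability, and on it we use the zero network.

*Part (b).* Put $J=\lfloor\log_4\sqrt a\rfloor$ if $m=2$, and $J=0$ if $m\ge3$. Let $r_j=2^jn^{-1/m}$. Call an outlier $X_i$ *good* if no other outlier lies within distance $2r_J$, and $\mathsf B(X_i,r_j)$ holds at most $C_02^{jm}$ samples for each $j\le J$. The first condition fails with probability at most $C\varepsilon\sqrt a\le C/\sqrt a$. By Chebyshev's inequality, the second fails with probability at most $1/4$ when $C_0$ is large. So each outlier is good with probability at least $1/2$.

For each good outlier and each $0\le j\le J$, add a balanced neuron that is active exactly on $\mathsf B(X_i,r_j)$. Give it the sign of $\xi_i$ and the squared output weight $b\,n2^{-jm}/\eta$. Its largest absolute value is taken at $X_i$ and is of order $bA_*$.

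Caps of different good outliers are disjoint. For one outlier, the matrix in (7) has entries at most $C_0b(n/\eta)2^{-m|j-l|/2}$. The last term of (2) is $O(n^{-2/m}/\eta)$ at fixed $a$. For a small constant $b$ and large $n$, the network is therefore $\eta$-stable.

Each good outlier lowers $nL$ by at least
$$cAA_*(J+1)-C\sqrt a\,A_*^2(J+1)^2 ,$$
which is at least $c'A^2\Phi_m(a)$ for large $a$. The expected number of good outliers is at least $\varepsilon n/2$. □

### E.2 PROOF OF THEOREM 7(b)

The construction expands ReLU neurons in spherical harmonics, as in Bach (2017), but uses only neurons that are active on small caps. Constants may depend on $A$.

Step 1 (a band-limited fit). Put $N=\lceil(n\mathcal L)^{1/m}\rceil$. Let $Z_j$ be the reproducing kernel in $L^2(P)$ of the harmonics of degree $j$, and let $D_j$ be their dimension. Then $Z_j(x,x)=\int Z_j(x,\cdot)^2\,dP=D_j$ and $|Z_j|\le D_j$. All sums over $j$ below run from $N$ to $2N$, and $D=\sum_jD_j\asymp n\mathcal L$. The function
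$$g=\frac1D\sum_i\xi_i\sum_jZ_j(\cdot,X_i)$$
satisfies $\mathbb E\|g-\xi\|_n^2\le A^2n/D\to0$.

Step 2 (cap multipliers). Put $r=\mathcal L/n$ if $m=1$, and $r=\mathcal L\,n^{-(m+3)/(m(3m-1))}$ if $m\ge2$. In both cases $r\to0$ and $r\ge\mathcal Ln^{-1/m}$.

By the Funk–Hecke formula, the kernel $(u^\top x-\cos\rho)_+$ acts on harmonics of degree $j$ by a scalar $\mu_j(\rho)$. In terms of Jacobi polynomials with $\alpha=(m-2)/2$,
$$\mu_j(\rho)=c_m\int_{\cos\rho}^1(s-\cos\rho)\frac{P_j^{(\alpha,\alpha)}(s)}{P_j^{(\alpha,\alpha)}(1)}(1-s^2)^\alpha\,ds=c_m\frac{\sin^{m+2}\!\rho\;P_{j-2}^{(\alpha+2,\alpha+2)}(\cos\rho)}{4j(j-1)\,P_j^{(\alpha,\alpha)}(1)} .$$
The second equality follows from Rodrigues' formula and two integrations by parts. Here $P_j^{(\alpha,\alpha)}(1)\asymp j^\alpha$.

Szegő (1975, Theorem 8.21.13) gives, for fixed $\alpha'>-1$ and uniformly on $1/j\le\rho\le\pi/2$,
$$P_j^{(\alpha',\alpha')}(\cos\rho)=\frac{c_{\alpha'}}{\sqrt j\,\sin^{\alpha'+1/2}\rho}\Big[\cos\big((j+\alpha'+\tfrac12)\rho-(\alpha'+\tfrac12)\tfrac\pi2\big)+O\big(\tfrac1{j\rho}\big)\Big].$$
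Let $\rho$ be uniform on $[r,2r]$, and put $\mu=r^{(m+1)/2}N^{-(m+3)/2}$. Since $Nr\to\infty$, the squared cosine has mean $1/2+o(1)$. For $N\le j\le2N$ we conclude that $|\mu_j(\rho)|\le C\mu$ and $M_j:=\mathbb E\mu_j(\rho)^2\asymp\mu^2$.

Step 3 (representation by caps). Let $u$ be uniform on the sphere and independent of $\rho$. Define
$$\chi_{u,\rho}=\frac1D\sum_j\frac{\mu_j(\rho)}{M_j}Z_j(u,\cdot),\qquad b(u,\rho)=\sum_i\xi_i\,\chi_{u,\rho}(X_i).$$
Then $g(x)=\mathbb E_{u,\rho}\big[b(u,\rho)(u^\top x-\cos\rho)_+\big]$. Moreover $|\chi_{u,\rho}|\le C/\mu$ and $n\int\chi_{u,\rho}^2\,dP\le C/\mu^2$.

Draw $K=n^7$ independent pairs $(u_k,\rho_k)$, and put $b_k=b(u_k,\rho_k)$. By Bernstein's inequality, $\max_k|b_k|\le\bar b:=C\mathcal L/\mu$ with probability tending to one. The average
$$f(x)=\frac1K\sum_kb_k\,(u_k^\top x-\cos\rho_k)_+$$
satisfies $\mathbb E\|f-g\|_n^2\le C/(K\mu^2)\to0$, because $\mu^{-2}=\widetilde O(n^6)$. Its loss therefore tends to zero in probability.

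Step 4 (norm). Put $V^2=c_0r^{-2m}$, with $c_0$ a small constant. Realize $f$ with $\beta=0$ and
$$v_k=\operatorname{sign}(b_k)\frac V{\sqrt K},\qquad w_k=\frac{|b_k|}{V\sqrt K}\,(u_k,-\cos\rho_k).$$
Then
$$S(\theta)\le V^2+2\bar b^2/V^2=\widetilde O\big(r^{-2m}+n^{(m+3)/m}r^{m-1}\big)=\widetilde O(n^{\vartheta_m}).$$

Step 5 (stability). By Chernoff's bound, with probability tending to one, each neuron is active on at most $Cnr^m$ samples and each sample activates at most $CKr^m$ neurons. Each cap has height at most $2r^2$. Bounding the top eigenvalue by the largest row sum gives
$$\frac{\lambda_{\max}(\Gamma)}n\le Cr^{2m}\Big(V^2+\frac{r^4\bar b^2}{V^2}\Big)=Cc_0+\widetilde O\big(n^{(m+3)/m}r^{3m+3}\big).$$
The last term is $\widetilde O(n^{-2})$ for $m=1$ and $\widetilde O(r^4)$ for $m\ge2$. The residual term in (2) is at most $\sqrt{2L}=o(1)$. For small $c_0$ we obtain $\frac12\lambda_{\max}(\nabla^2L)\le2\le1/\eta$. □
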